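\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{apalike}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathcal{E}}
\begin{document}

\title{Heterogeneous depressing synapses can reach the optimal order of jitter tolerance in coincidence detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the largest Gaussian jitter at which Poisson coincidence events of rate $f$, shared by a fixed fraction of $N$ afferents, can be detected within a fixed window $\Delta\le 1/(3f)$. We prove that, for large $N$: 1) no detector tolerates a jitter of order larger than $(\log N)/f$, 2) with \emph{static} synapses of at most $\sqrt N$ kinds, no readout tolerates more than order $\sqrt{\log N}/f$, and 3) a single integrate and fire neuron with Tsodyks--Markram \emph{depressing} synapses reaches the order $(\log N)/f$. The construction uses $O(\log^2N)$ kinds of synapses, whose dynamical parameters may lie arbitrarily close to any prescribed positive values. It also uses finely tuned weights of both signs, a constant bias current, a fixed output delay and no refractory period. Synaptic dynamics can therefore change the scaling law of jitter tolerance, and adding facilitation cannot improve this law further.
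\end{abstract}

\section{Introduction}

The response of a cortical synapse to a spike depends on the spikes that came before it~\cite{TM97}. This affects the ability of a neuron to detect synchronous input in a background of uncorrelated activity. The problem was analysed for depressing synapses in~\cite{PTK03}, and for synapses with both depression and facilitation in~\cite{MT06}. The second work also considered imperfect synchrony, and found that detection survives a Gaussian jitter of $3$ ms. In its analysis the synaptic parameters only set the amplitude of the current, so that jitter and synaptic dynamics act independently. Two questions remain: how much jitter can be tolerated, and whether the answer depends on the synapses.

Here we answer both, up to constant factors, for the input model and the error function of~\cite{MT06}. Let $\sigma$ be the jitter, so that about $f\sigma$ consecutive volleys overlap in time. We show that any detector needs a number of afferents exponential in $f\sigma$. With static synapses, of at most $\sqrt N$ kinds, the number is exponential in $(f\sigma)^2$. We then construct a neuron with slightly heterogeneous depressing synapses and tuned signed weights for which a number exponential in $f\sigma$ is enough. The reason for the gain is that each event produces exactly one spike in each correlated afferent. Two spikes in the same afferent must therefore come from different events. Summing the trains discards this information, whereas depression uses it before the sum is taken.

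We know of no earlier bound of this kind for coincidence detection, but several ingredients come from other fields. The one-spike-per-event mechanism is the temporal counterpart of antibunching microscopy~\cite{SO11}, where correlations of order $p$ replace the blurring kernel by its $p$th power. The scale $\sigma/\sqrt{\log N}$ is familiar from Gaussian deconvolution~\cite{CH88}. Moment matching and elementary symmetric polynomials give minimax rates for a fixed number of point sources~\cite{HMLM25}. Our lower bounds must instead hold for typical configurations of an unbounded number of overlapping events. They use Hermite expansions of symmetrized Gaussians, as in~\cite{BNR20}, and a determinant estimate related to those of~\cite{HN24}. Finally, the idea of synthesizing nonlinear filters from synapses with different parameters appears in~\cite{MS00}. Our construction needs a quantitative version of it with a single summation stage.

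\section{The model}

Coincidence events occur at the times $t_k$ of a Poisson process of rate $f$ on the real line. There are $N$ afferents, and $M=\alpha N$ of them carry the \emph{signal}, with $\alpha\in(0,1)$ fixed. Signal afferent $i$ fires at the times $t_k+\sigma Z_{ik}$, where the $Z_{ik}$ are independent standard Gaussian variables. The other afferents form the \emph{background} and fire independent Poisson trains of rate $f$. Each afferent on its own is thus Poisson with rate $f$.

A depressing synapse with presynaptic spikes at times $s$ obeys~\cite{TM97}
\begin{equation}
\dot x=\frac{z}{\tau_{rec}}-\mathcal R,\qquad
\dot y=-\frac{y}{\tau_{in}}+\mathcal R,\qquad
\dot z=\frac{y}{\tau_{in}}-\frac{z}{\tau_{rec}},
\label{syn}
\end{equation}
where $\mathcal R(t)=U\sum_s x(s^-)\delta(t-s)$ and $x+y+z=1$. We take the stationary solution, which is unique (see the appendix). Each afferent is assigned independently and uniformly at random to one of $L$ \emph{classes}, so the wiring does not know which afferents carry the signal. The class fixes $U$, $\tau_{in}$, $\tau_{rec}$ and a real weight $A$. The membrane potential satisfies
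\begin{equation}
\tau_m\dot V=-V+R_{in}\Big(I_0+\sum_{i=1}^N A_iy_i\Big),\qquad V(0)=0,
\label{neu}
\end{equation}
with a constant bias $I_0$. On reaching $V_{th}>0$ it is reset to $0$, with no refractory period, and an output spike is emitted after a fixed delay $\Delta/2$.

More generally, a \emph{detector} is any rule, possibly random and non-causal, which maps the $N$ input trains to a locally finite set of output spikes. A \emph{pooled detector} sees only the $L$ trains obtained by superposing the afferents of each class. A \emph{static} synapse is a linear filter of its spike train, with an arbitrary kernel fixed by its class. Any readout of the total current of static synapses is a pooled detector.

We count errors as in~\cite{PTK03,MT06}. An event at $t$ is a \emph{failure} if there is no output spike in $[t,t+\Delta]$. An output spike at $s$ is \emph{false} if there is no event in $[s-\Delta,s]$. Counting both in $[0,T]$, we set
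\begin{equation}
\Err=\limsup_{T\to\infty}\frac{\E[N_{failures}+N_{falses}]}{fT},
\end{equation}
where the mean includes the assignment of classes. A silent neuron has $\Err=1$. We assume throughout that $\delta\equiv f\Delta\le1/3$. For example, $f=10$ Hz and $\Delta=5$ ms give $\delta=0.05$.

The parameters $f,\Delta,\tau_m,\alpha$ are fixed. The letters $c,C$ denote positive constants that never depend on $N$ or $\sigma$. In all proofs we take $\sigma$ as the unit of time. The event rate is then
\[
n\equiv f\sigma,
\]
the window is $\Delta=\delta/n$, the product $n\tau_m$ is fixed, and the jitter has the standard Gaussian density $\phi$. Total variation distance is written $\TV$.

\section{Limit for arbitrary detectors}

The first bound covers every form of depression, facilitation and stochastic release, and every network that might process the input.

\begin{theorem}\label{t1}
For each $\varepsilon>0$ there is $C$ such that, if $f\sigma\ge C\log(2M)$, every detector has $\Err\ge1-\varepsilon$. This holds even if the detector is told which afferents carry the signal.
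\end{theorem}

Divide time into \emph{cells} of length $\ell/n$, and group these into \emph{blocks} of $K$ consecutive cells. A block has half-length $a=K\ell/(2n)$. Two finite configurations $\mathbf x,\mathbf x'$ in a block are \emph{$r$-matched} if they occupy the same cells, with one point in each, and
\[
\textstyle\sum_jx_j^q=\sum_j(x'_j)^q\qquad(q=1,\dots,r).
\]
This property does not depend on the origin of time. Let $P_{\mathbf x}$ be the law of the data when the events are exactly the points of $\mathbf x$. The data may be the $N$ separate trains, or the pooled trains for a fixed assignment of classes.

The following lemma, proved in the appendix, says that a small fraction of the power sums is useless for locating typical events.

\begin{lemma}\label{l1}
Given $\varepsilon>0$ and $\ell_0$, there are $\ell\ge\ell_0$ and $\gamma\in(0,1)$, depending only on $\varepsilon,\ell_0,\delta$, with the following property. Suppose that, for some $K\ge1/\gamma$ and $r=\lfloor\gamma K\rfloor$, all $r$-matched pairs satisfy $\TV(P_{\mathbf x},P_{\mathbf x'})\le\gamma$. Then every detector using these data makes at least $(1-\varepsilon)nT-O(1)$ errors on average in $[0,T]$, as $T\to\infty$.
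\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\ell,\gamma$ from Lemma \ref{l1} and put $K=\lfloor2n\sqrt\gamma/(e\ell)\rfloor$, so that $a^2\le\gamma/e^2$. Centre the block at $0$. List in random order the spikes that $\mathbf x$ produces in one signal afferent. Their density relative to the standard Gaussian measure is the average, over permutations of $\mathbf x$, of
\[
e^{\mathbf x\cdot\mathbf y-|\mathbf x|^2/2}=\sum_{\nu}\frac{\mathbf x^\nu}{\nu!}\,\mathrm{He}_\nu(\mathbf y).
\]
Here the Hermite polynomials $\mathrm{He}_\nu$ are orthogonal, with squared norms $\nu!$.

After averaging, the part of degree $d$ has squared norm at most $|\mathbf x|^{2d}/d!$. Its coefficients are symmetric polynomials of degree $d$ in $\mathbf x$, so they agree for $r$-matched configurations when $d\le r$. For $d>r$ we have $d>\gamma K$, and
\[
|\mathbf x|^{2d}/d!\le(eKa^2/d)^d\le e^{-d}.
\]
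The two laws for one afferent are therefore at distance at most $(\sum_{d>r}e^{-d})^{1/2}\le e^{-r/2}$. Afferents are independent given the events, so $\TV(P_{\mathbf x},P_{\mathbf x'})\le Me^{-r/2}$. Since $r\ge cn-2$, Lemma \ref{l1} applies once $n\ge C\log(2M)$.
\end{proof}

\section{Detection with static synapses}

If the trains are summed before any nonlinear operation, detection fails at a much smaller jitter.

\begin{theorem}\label{t2}
For each $\varepsilon>0$ there are $c,C$ such that the following hold.
\begin{enumerate}
\item[(a)] If $L\le\sqrt N$ and $f\sigma\ge C\sqrt{\log N}$, every pooled detector has $\Err\ge1-\varepsilon$.
\item[(b)] If $1\le f\sigma\le c\sqrt{\log N}$, some non-causal pooled detector with $L=1$ has $\Err\le\varepsilon$.
\end{enumerate}
\end{theorem}

Some bound on $L$ is necessary, because a class with a single afferent reveals its train. Given the events, a pooled train is not Poisson, and its correlations also carry information. The next lemma, proved in the appendix, accounts for all of them. Put $\beta=4\alpha/(1-\alpha)$.

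\begin{lemma}\label{l2}
Consider a class with $N_1\ge(1-\alpha)\sqrt N/2$ background afferents and $M_1\le\beta N_1$ signal afferents. Suppose that
\[
\ell,n\ge\max(1,16\beta),\qquad a\le\tfrac1{10}\sqrt{\log N},\qquad K3^{-r}\le N^{-4}.
\]
Then the laws of its pooled train under two $r$-matched configurations are at total variation distance at most $CN^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) For bounded $N$ this follows from Theorem \ref{t1}, so let $N$ be large. By Chernoff's bound, all classes have the sizes required in Lemma \ref{l2}, except with probability at most $2\sqrt Ne^{-c\sqrt N}\le\varepsilon/2$. Fix such an assignment.

Take $\ell\ge\max(1,16\beta)$ and $\gamma$ from Lemma \ref{l1} with $\varepsilon/2$, and put $K=\lfloor n\sqrt{\log N}/(5\ell)\rfloor$. Then $a\le\sqrt{\log N}/10$. If $n\ge C\sqrt{\log N}$ with $C$ large, then $K$ exceeds a large multiple of $\log N$, and $K3^{-\lfloor\gamma K\rfloor}\le N^{-4}$. Summing over the classes gives $\TV(P_{\mathbf x},P_{\mathbf x'})\le C/N\le\gamma$, and Lemma \ref{l1} applies.

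(b) We use the standard deconvolution kernel. Fix a real Schwartz function $g$ with $g(0)=1$ and Fourier transform supported in $[-1,1]$, and fix $\theta>0$ with $g\ge3/4$ on $[-\theta,\theta]$. For small $\eta$ put $h=\eta/n$, and define $\tilde g$ by $\tilde g*\phi=g(\cdot/h)$. Plancherel's identity gives $\|\tilde g\|_2^2\le Che^{1/h^2}$.

Filter the pooled train with $\tilde g/M$ and subtract the mean of the background. The result is $\sum_kg((t-t_k)/h)$ plus a noise of mean square at most
\[
\varsigma^2=2Nn\|\tilde g\|_2^2/M^2\le Ce^{n^2/\eta^2}/N.
\]
This bound also holds when we condition on an event at a given time. Emit a spike at $t+\Delta/2$ whenever $t\in\theta h\mathbb Z$ and the result is at least $1/2$.

By Markov's inequality at the nearest grid point, an event fails with probability at most $4(\eta\|g\|_1+\varsigma)$. Likewise, a grid point gives a false spike with probability at most $2(\eta\int_{|u|>\delta/2\eta}|g|+\varsigma)$. There are $1/(\theta\eta)$ grid points per event. Choosing first $\eta$ and then $c$ small gives $\Err\le\varepsilon$.
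\end{proof}

\section{Effect of synaptic depression}

We now show that depression closes the gap between the two previous theorems. Write $\tau_{in}=\kappa v$ and $\tau_{rec}=(1-\kappa)v$. The ratio $\kappa$ will be common to all synapses, and only $U$ and $v$ will vary.

\begin{theorem}\label{t3}
Fix $\kappa\in(0,1)$ and intervals $\mathcal U\subset(0,1]$ and $\mathcal V\subset(0,\infty)$ of positive length. For each $\varepsilon>0$ there are $c,C$ with the following property. If $1\le f\sigma\le c\log N$, one can choose $L\le C(f\sigma)^2$ classes with $U\in\mathcal U$ and $v\in\mathcal V$, their real weights, and the bias $I_0$, so that the neuron (\ref{syn})--(\ref{neu}) has $\Err\le\varepsilon$.
\end{theorem}

For instance, all synapses may be within one per cent of the values $U=0.5$, $\tau_{in}=3$ ms and $\tau_{rec}=800$ ms quoted in~\cite{MT06}.

The construction rests on the function
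\begin{equation}
m(t)=\prod_k\big(1-e^{-(t-t_k)^2/2}\big)\in[0,1].
\label{m}
\end{equation}
Each factor is as broad as the jitter, and yet the product vanishes exactly at the events. We shall drive the neuron above threshold and hold it down with a potential proportional to $m$. Let $\bar y_l(t)$ be the mean of $y(t)$, given the events, for a signal afferent of class $l$. The appendix shows that the required current can be assembled from these means.

\begin{lemma}\label{l3}
For each $C_0$ there is $C$ with the following property. For all $n\ge1$ there are $L\le Cn^2$ classes with parameters as in Theorem \ref{t3}, and deterministic real numbers $c_l$ with $\sum_l|c_l|\le e^{Cn}$, such that for all $t$
\[
\E\Big|\sum_lc_l\bar y_l(t)-\big[1-m(t)-\tau_m\dot m(t)\big]\Big|\le e^{-C_0n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $V_{th}=R_{in}=1$ and a small $\eta>0$. Define $b$ by $b(1-e^{-\Delta/2\tau_m})=3$, so that $b$ does not depend on $n$.

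\emph{Choice of the gain.} Let $I$ be an interval of length $\tau_m$. Let $m_*$ be the infimum of $m$ over the points of $I$ farther than $\Delta/2$ from every event, with $m_*=1$ if there are none. The function $\psi(u)=-\log(1-e^{-u^2/2})$ is decreasing and integrable on $(0,\infty)$, with a logarithmic singularity at $0$. Hence
\begin{align*}
\E[-\log m_*]&\le\E\sum_k\psi\big(\max\{\Delta/2,\mathrm{dist}(t_k,I)\}\big)\\
&\le2n\int_0^\infty\psi+n\tau_m\psi(\delta/2n)\le C_1n.
\end{align*}
With $G=(b+1)e^{C_1n/\eta}$, Markov's inequality gives $\mathbb P(Gm_*\le b+1)\le\eta$.

\emph{The current.} Apply Lemma \ref{l3} with $C_0$ so large that $Ge^{-C_0n}\le\eta/2$, and give class $l$ the weight $GLc_l/M$. Given the events, the $N$ synaptic currents are independent. Their sum has mean $G\sum_lc_l\bar y_l$ plus a constant due to the background. Its standard deviation is at most $\sqrt NGLe^{Cn}/M$, which is below $\eta/2$ when $1\le n\le c\log N$ and $c$ is small. For a suitable $I_0$, the total current is therefore
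\[
b-G\big[m(t)+\tau_m\dot m(t)\big]+\xi(t),\qquad\E|\xi(t)|\le\eta .
\]

\emph{The potential.} Let $\chi(t)=\sum_{s\le t}e^{-(t-s)/\tau_m}$, where the sum runs over threshold crossings. Integrating (\ref{neu}) gives
\begin{equation}
\big|V(t)-b+Gm(t)+\chi(t)\big|\le Z(t),
\label{pot}
\end{equation}
\[
Z(t)\equiv(b+G)e^{-t/\tau_m}+\frac1{\tau_m}\int_0^te^{-(t-u)/\tau_m}|\xi(u)|\,du .
\]
The function $e^{t/\tau_m}Z(t)$ is nondecreasing. So $Z_*=\sup_IZ$ satisfies $\E Z_*\le3\eta$ when $I$ is late enough. Just after a crossing at $s$ we have $V=0$, and (\ref{pot}) gives
\begin{equation}
\chi(s)\le b+Z(s).
\label{chi}
\end{equation}

\emph{Failures.} If an event $t_k\in I$ fails, there is no crossing in $[t_k-\Delta/2,t_k]$. Applying (\ref{chi}) at the last crossing, if there is one, gives $\chi(t_k)\le be^{-\Delta/2\tau_m}+Z(t_k)$. Since $m(t_k)=0$, we get $1>V(t_k)\ge3-2Z(t_k)$, and so $Z_*>1$. By the Cauchy--Schwarz inequality, the mean number of failures in $I$ is at most $C\sqrt\eta$, with $C$ independent of $\eta$.

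\emph{False spikes.} By (\ref{chi}), there are at most $e(b+Z_*)$ crossings in $I$. A crossing which gives a false spike is farther than $\Delta/2$ from every event, so (\ref{pot}) forces $Gm_*\le b+Z_*$. Separating the cases $Z_*\le1$ and $Z_*>1$, the mean number of such crossings in $I$ is at most $e(b+1)(\eta+\E Z_*)\le4e(b+1)\eta$.

The mean number of events in $I$ is the fixed number $n\tau_m$. Hence $\Err=O(\sqrt\eta)$, and we choose $\eta$ small.
\end{proof}

\section{Discussion}

For any fixed error level between $0$ and $1$, the largest tolerable jitter has order $\sqrt{\log N}/f$ for pooled detectors with at most $\sqrt N$ classes, and order $(\log N)/f$ for arbitrary detectors. One neuron with depressing synapses attains the second order. It uses only $O(\log^2N)$ classes, so Theorem \ref{t2} applies to the same circuit with static synapses, however its weights are chosen. The gain is thus due to the synaptic dynamics. By Theorem \ref{t1}, facilitation can add at most a constant factor.

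These results do not conflict with the simulations of~\cite{MT06}, where $\sigma$ is at most $3$ ms. They do show that the approximation used there, in which every spike has the same stationary amplitude, cannot be extended in general to overlapping volleys. It replaces the synapse by a static one, and so loses the effect responsible for Theorem \ref{t3}.

The construction establishes what the model can do, and we do not propose it as a description of cortex. Its constants are far too large for $N=1000$. The weights depend on $\sigma$, have both signs and cancel to high precision. The neuron may also answer one event with several spikes, which the error function counts as hits. We have not determined whether identical, purely excitatory synapses can beat the static law, nor the best constant in front of $\log N$.

\section*{Appendix: Analytical derivation of the lemmas}

\subsection*{Information carried by power sums}

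We first prove an entropy estimate. Let $b_1<\dots<b_k$ be integers and $x_j=b_j+\xi_j$, with $\xi_j$ independent and uniform on $[-\frac12,\frac12]$. Let $\hat\xi_j$ record which of $Q$ equal subintervals contains $\xi_j$. Put $p_q=\sum_jx_j^q$ and $\mathbf p=(p_1,\dots,p_r)$, with $1\le r\le k$. We claim that the mutual information satisfies
\begin{equation}
\mathsf I(\hat\xi;\mathbf p)\le r\log(C_*Qk/r)
\label{info}
\end{equation}
for an absolute constant $C_*\ge e$.

Partial fractions give
\[
\prod_j\frac{z-x_j}{z-b_j}=1-\sum_j\frac{w_j}{z-b_j},\qquad
w_j=\xi_j\prod_{i\ne j}\Big(1-\frac{\xi_i}{b_j-b_i}\Big).
\]
By independence, $\E w_j^2\le e^{\pi^2/36}/12<1$. Let $B$ be the $r\times k$ matrix $(b_j^{q-1})$. Expanding at $z=\infty$ shows that $(Bw)_q$ equals $p_q/q$ plus a polynomial in $p_1,\dots,p_{q-1}$. Thus $\mathbf p$ and $S=(BB^{\top})^{-1/2}Bw$ determine each other. Since $|S|\le|w|$, the differential entropy obeys
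\[
\mathsf h(S)\le\tfrac r2\log(2\pi ek/r).
\]

Write $\mathrm{Van}$ for the Vandermonde determinant. By the Cauchy--Binet formula, some set $J$ of $r$ indices has $\det BB^{\top}\le\binom kr\mathrm{Van}(b_J)^2$. Given $\hat\xi$ and the $\xi_j$ with $j\notin J$, the vector $\xi_J$ is uniform on a cube of side $1/Q$. The map $\xi_J\mapsto S$ is injective, because $r$ power sums determine $r$ ordered points. Its Jacobian is $\mathrm{Van}(x_J)/\sqrt{\det BB^{\top}}$. Therefore
\[
\mathsf h(S\mid\hat\xi)\ge-r\log Q-\frac12\log\binom kr+\E\log\frac{\mathrm{Van}(x_J)}{\mathrm{Van}(b_J)}.
\]
For $d=b_j-b_i\ge1$ and $u=\xi_j-\xi_i$, symmetry and concavity give
\[
\E\log(1+u/d)=\tfrac12\E\log(1-u^2/d^2)\ge\frac{\E\log(1-u^2)}{2d^2}\ge-\frac C{d^2}.
\]
The sum over pairs in $J$ is at least $-Cr$. Together with $\binom kr\le(ek/r)^r$, this proves (\ref{info}).

\begin{proof}[Proof of Lemma \ref{l1}]
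Let $W$ be the union of the windows $[s-\Delta,s]$ over all output spikes $s$. The detected events are those in $W$. Split each cell into $Q$ equal subcells, and let $W_+$ be the union of the subcells that meet $W$.

Fix a block, and let $N_j$ be the number of events in its $j$th cell. In each nonempty cell choose one event $x_j$ uniformly at random. Let $\mathcal G$ consist of the counts $N_j$ and all the events not chosen. Given $\mathcal G$, the $x_j$ are independent and uniform in their cells. The mean number of detected events in the block is at most $\E\sum_jN_j1\{x_j\in W_+\}$.

Let $\mathbf p$ be the first $r$ power sums of $\mathbf x$. Draw $\mathbf x'$ independently from the law of $\mathbf x$ given $(\mathcal G,\mathbf p)$. Generate fresh data with $\mathbf x'$ in place of $\mathbf x$, and let $W'_+$ be the resulting set. It has the same law as $W_+$, and is independent of $\mathbf x$ given $(\mathcal G,\mathbf p)$. The pair $\mathbf x,\mathbf x'$ is $r$-matched, and adding the spikes of the other events does not increase total variation. So replacing $W_+$ by $W'_+$ changes the above mean by at most $\gamma K\ell$.

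Let $d_j$ be the total variation distance between the law of the subcell of $x_j$, given $(\mathcal G,\mathbf p)$, and the uniform law. Let $\omega_j$ be the fraction of cell $j$ covered by $W'_+$. Given $(\mathcal G,\mathbf p,W'_+)$, the probability that $x_j\in W'_+$ is at most $\omega_j+d_j$. Pinsker's inequality, the independence of the $x_j$ given $\mathcal G$, and (\ref{info}) yield
\[
2\,\E\sum_jd_j^2\le\gamma K\log(C_*Q/\gamma).
\]
(If fewer than $r$ cells are occupied, the information is trivially at most $r\log Q$.) For $\ell\ge1$ we have $\E N_j^2\le2\ell^2$ and $\E|N_j-\ell|\le\sqrt\ell$. Hence
\[
\E\sum_jN_j(\omega_j+d_j)\le\ell\,\E\sum_j\omega_j+K\sqrt\ell+K\ell\sqrt{\gamma\log(C_*Q/\gamma)}.
\]

We now sum over blocks. Each component of $W$ has length at least $\Delta$, and passing to $W_+$ adds at most two subcells to it. The number $H$ of detected events in $[0,T]$ therefore satisfies
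\[
\E H\le n\,\E|W\cap[0,T]|+\eta nT+O(1),
\]
\[
\eta=\ell^{-1/2}+\frac{2\ell}{Q\delta}+\gamma+\sqrt{\gamma\log(C_*Q/\gamma)}.
\]
Choose $\ell$, $Q$ and $\gamma$, in this order, so that $3\eta\le\varepsilon$.

The window of a spike which is not false lies within $\Delta$ of a detected event. So $|W\cap[0,T]|\le\Delta N_{falses}+2\Delta H+2\Delta$. Since $n\Delta\le1/3$, it follows that $\E H\le\E N_{falses}+3\eta nT+O(1)$. Finally, $\E N_{failures}=nT-\E H$.
\end{proof}

\subsection*{Pooled spike trains}

We use the chaos expansion of a Poisson process of intensity $\rho$~\cite{LP11}. Square-integrable functionals $X$ correspond bijectively to sequences of symmetric kernels $f_d\in L^2(\rho^{\otimes d})$ with $\sum_dd!\|f_d\|^2<\infty$. For bounded $h$ of compact support,
\[
\E X^2=\sum_dd!\|f_d\|^2,\qquad
\E\Big[Xe^{-\int h\rho}\prod_s(1+h(s))\Big]=\sum_d\langle f_d,h^{\otimes d}\rangle .
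\]

\begin{proof}[Proof of Lemma \ref{l2}]
Centre the block at $0$. Take the reference intensity $\rho(s)=nN_1+M_1\sum_j\phi(s-x_j)$. Under $\mathbf x$ and $\mathbf x'$, the mean of $e^{-\int h\rho}\prod_s(1+h(s))$ over the pooled train equals $F(\phi*h)$ and $F'(\phi*h)$ respectively, where
\[
F(\zeta)=\prod_j\big[(1+\zeta(x_j))e^{-\zeta(x_j)}\big]^{M_1},\qquad
F'(\zeta)=\prod_j\big[(1+\zeta(x'_j))e^{-\zeta(x_j)}\big]^{M_1}.
\]
Now let $\zeta$ be the circular complex Gaussian entire function with covariance
\[
\E\,\zeta(z)\overline{\zeta(z')}=\int\phi(s-z)\overline{\phi(s-z')}\,\frac{ds}{\rho(s)} .
\]
The part of $F(\phi*h)$ of degree $d$ in $h$ defines a kernel $f_d$, and Wick's formula gives $\sum_dd!\|f_d\|^2=\E|F(\zeta)|^2$. The same holds for $F'$ and $F-F'$. We check below that these moments are finite. Generating functionals determine finite signed measures, so both laws then have square-integrable densities with these kernels. Hence
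\begin{equation}
4\,\TV^2\le\E|F(\zeta)-F'(\zeta)|^2 .
\label{fock}
\end{equation}

\emph{Size of $\zeta$.} We have $\E|\zeta(z)|^2\le e^{(\mathrm{Im}\,z)^2}/(nN_1)$, which is at most $CN^{0.16-0.5}$ on $|z|=4a$. By Cauchy's formula, $\zeta_*=\sup_{|z|\le3a}|\zeta(z)|$ is at most four times the average of $|\zeta|$ on that circle. Thus $\E\zeta_*^q\le C_qN^{-q/6}$ for $q\ge1$, and in particular $\mathbb P(\zeta_*>1/2)\le CN^{-10}$.

\emph{Use of the matching.} Let $g$ be holomorphic on $|z|\le3a$. Its Taylor terms of degree at most $r$ cancel between $\mathbf x$ and $\mathbf x'$, so
\begin{equation}
M_1\Big|\sum_j\big[g(x'_j)-g(x_j)\big]\Big|\le NK3^{-r}\sup|g|\le N^{-3}\sup|g|.
\label{match}
\end{equation}
When $\zeta_*\le1/2$, taking $g=\log(1+\zeta)$ gives $|F-F'|\le2N^{-3}|F|$.

\emph{Moments.} Let $\Gamma$ be the covariance matrix of the variables $\sqrt{M_1}\,\zeta(x_j)$. Its entries are nonnegative. There is at most one point per cell, so $\sum_j\phi(s-x_j)\le n/\ell+1$. The row sums of $\Gamma$ are then at most $\beta/\ell+\beta/n\le1/8$. Also $\mathrm{tr}\,\Gamma\le\beta K/n\le a/8$. Using $|(1+u)e^{-u}|^2\le e^{|u|^2}$, we obtain
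\[
\E|F|^8\le\E\exp\Big(4M_1\sum_j|\zeta(x_j)|^2\Big)=\det(1-4\Gamma)^{-1}\le e^a\le N .
\]
The same bound holds for the function $\tilde F$ obtained by replacing every $x_j$ in $F$ by $x'_j$. We have $F'=\tilde Fe^\Lambda$, with $\Lambda=M_1\sum_j[\zeta(x'_j)-\zeta(x_j)]$. This is a centred Gaussian variable, and its variance is bounded by (\ref{match}) with $g=\zeta$. Hence $\E|F'|^4\le CN$.

Splitting (\ref{fock}) according to whether $\zeta_*\le1/2$, and using the Cauchy--Schwarz inequality on the second part, gives $4\,\TV^2\le CN(N^{-6}+N^{-5})$.
\end{proof}

\subsection*{Synaptic contribution}

We shall use a simple interpolation bound. For $d+1$ equally spaced nodes spanning a subinterval of $[-1,1]$ of length $\omega$, the absolute values of all the coefficients of all the Lagrange polynomials add up to at most
\begin{equation}
\sum_{i=0}^d\frac{2^d}{(\omega/d)^d\,i!\,(d-i)!}\le(4e/\omega)^d .
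\label{lag}
\end{equation}

\begin{proof}[Proof of Lemma \ref{l3}]
We may assume that $\mathcal U$ and $\mathcal V$ are compact. We first use auxiliary synapses with short time constants, and replace them at the end. Let $R$ be a large constant and $D\ge ne^{R^2/2}$ an integer. In the first two steps, $C$ does not depend on $R$ or $D$.

\emph{Step 1: expansion of the mean current.} Let $S(u)=\mathbb P(\kappa E_1+(1-\kappa)E_2>u)$, with $E_1,E_2$ independent unit exponentials. Then $\int_0^\infty S=1$, and (\ref{syn}) is equivalent to
\[
y(t)=U\sum_{s\le t}x(s^-)e^{-(t-s)/\kappa v},\qquad
x(t^-)=1-U\sum_{s<t}x(s^-)S\Big(\frac{t-s}v\Big).
\]
Repeated substitution, together with $0\le x\le1$, gives
\[
\Big|y(t)-\sum_{p=1}^{D-1}(-1)^{p-1}U^pY_p\Big|\le Y_D,
\]
\[
Y_p=\sum_{t\ge\theta_1>\dots>\theta_p}e^{-(t-\theta_1)/\kappa v}\prod_{i=2}^pS\Big(\frac{\theta_{i-1}-\theta_i}v\Big),
\]
where the $\theta_i$ run over the spikes of the afferent. These form a Poisson train, so $\E Y_D=\kappa(nv)^D$.

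Given the events, the $p$-point density of a signal train is
\[
\varrho_p(\theta_1,\dots,\theta_p)=\sum_{k_1,\dots,k_p\ \mathrm{distinct}}\ \prod_i\phi(\theta_i-t_{k_i}).
\]
The conditional mean of $Y_p$ is therefore $\kappa v^p\langle\varrho_p(t-vs_1,\dots,t-vs_p)\rangle$. Here $s_i=u_1+\dots+u_i$, and the brackets average over independent $u_i$, with $u_1$ exponential of mean $\kappa$ and the others of density $S$. Each satisfies $\langle e^{u_i/2}\rangle\le2$. So $\langle s_p^D\rangle\le2^DD!\,2^p\le(4D)^D$ for $p\le D$.

For complex $v$ with $|\mathrm{Im}\,v|\le R/s_p$, the Poisson moment formula gives
\[
\E|\varrho_p(t-vs_1,\dots,t-vs_p)|\le(ne^{R^2/2})^p\le D^p .
\]
Cauchy's estimate now bounds the $D$th derivative at every real $v$. It follows that the Taylor remainder of order $D$ at $v=0$ has mean absolute value at most $D^p(vs_p/R)^D$.

Put $v=w/D$ with $0<w\le1$, and write $\bar y(t;U,v)$ for the conditional mean of $y(t)$. Adding the remainders, we find
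\begin{equation}
\E|\bar y(t;U,w/D)-P(U,w)|\le D(4/R)^D\le(8/R)^D,
\label{poly}
\end{equation}
where $P$ is a polynomial of degree less than $2D$ in each variable, with coefficients depending on the events. Let $r_p(t)=\varrho_p(t,\dots,t)$. By the symmetry of $\varrho_p$, for $1\le p<D$ the coefficients of $U^pw^p$ and $U^pw^{p+1}$ are
\begin{equation}
(-1)^{p-1}\kappa D^{-p}\,r_p(t)\qquad\text{and}\qquad(-1)^p\kappa\mu_pD^{-p-1}\,\dot r_p(t),
\label{coef}
\end{equation}
with $\mu_p=\langle s_1+\dots+s_p\rangle/p\ge\kappa$.

\emph{Step 2: synthesis of the product.} Expanding (\ref{m}) gives
\[
1-m-\tau_m\dot m=-\sum_{p\ge1}\frac{(-\sqrt{2\pi})^p}{p!}\,(r_p+\tau_m\dot r_p).
\]
We have $\E r_p=n^p$ and $\E|\dot r_p|\le pn^p$, and $\tau_m$ is bounded because $n\ge1$. The terms with $p\ge D$ thus contribute at most $(C/R)^D$ in mean absolute value.

The other terms form a linear combination of the coefficients (\ref{coef}). Its total weight is at most $C^D$, since $\sum_p(\sqrt{2\pi}D)^p/p!\le e^{\sqrt{2\pi}D}$. By (\ref{lag}), it is also a combination, of total weight at most $C^D$, of the values of $P$ on an equally spaced $2D\times2D$ grid in $\mathcal U\times[\frac12,1]$. By (\ref{poly}), replacing $P$ by $\bar y$ costs at most $(C/R)^D$.

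Fix $R$ so that the whole error is at most $e^{-D}$. Then take $D=\lceil C_2n\rceil$, with $C_2=\max(e^{R^2/2},C_0+1)$.

\emph{Step 3: analyticity in the time constants.} For a fixed spike train, $\mathbf q=(x,y,z)$ is the law of a three-state Markov chain. Between spikes $\dot{\mathbf q}=\lambda\mathsf A\mathbf q$, where $\lambda=1/v$ and $\mathsf A$ depends only on $\kappa$.

Consider any time interval of length $2v$. Suppose first that the chain started in the recovered state stays there during the first half with probability at least $1/2$. Then, from any initial state, it is recovered at the midpoint with probability at least $c$. In the opposite case, from any initial state it is inactive at the endpoint with probability at least $c$. In both cases $c$ depends only on $\kappa$. By Doeblin's argument, the propagator $\Phi_\lambda(t,s)$ has norm at most $Ce^{-c\lambda(t-s)}$ on vectors of zero sum, uniformly in the train and in $U$. In particular, there is a unique solution $\mathbf q_\lambda$ which is a probability vector at all real times.

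For $\lambda,\lambda_0>0$, Duhamel's formula reads
\[
\mathbf q_\lambda=\mathbf q_{\lambda_0}+\Big(\frac\lambda{\lambda_0}-1\Big)\mathcal T\mathbf q_\lambda,\qquad
\mathcal T\mathbf q(t)=\lambda_0\int_{-\infty}^t\Phi_{\lambda_0}(t,s)\mathsf A\mathbf q(s)\,ds .
\]
Since $\mathsf A\mathbf q$ has zero sum, $\|\mathcal T\|\le C$ on bounded functions. The Neumann series extends $y(t)$ to a bounded holomorphic function on each disc $|\lambda/\lambda_0-1|<1/(2C)$. These extensions agree on overlaps, and the discs cover a sector. Thus $y(t)$ is a bounded holomorphic function of $\log(nv)$ in a strip around the real axis, with width and bound depending only on $\kappa$.

\emph{Step 4: return to the prescribed parameters.} The quantity $nv$ is the product of the rate and the time constant, so it does not depend on the unit of time. The values allowed by $\mathcal V$ form a fixed interval. Those used in Step 2, namely $nw/D$, lie in a fixed compact subset of $(0,\infty)$.

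Map the strip conformally onto the unit disc, preserving the real axis. Both sets are sent into $[-\vartheta,\vartheta]$ for some fixed $\vartheta<1$. Take $J$ equally spaced nodes $z_j$ spanning the image of the allowed interval, and put $\mathcal B(z)=\prod_j(z-z_j)/(1-z_jz)$. Let $g$ be bounded and holomorphic in the disc, and let $z\in[-\vartheta,\vartheta]$. The residue theorem for $g(u)/[\mathcal B(u)(u-z)]$ gives
\[
\Big|g(z)-\sum_j\frac{\mathcal B(z)\,g(z_j)}{(z-z_j)\mathcal B'(z_j)}\Big|\le\frac{\sup|g|}{1-\vartheta}\Big(\frac{2\vartheta}{1+\vartheta^2}\Big)^J .
\]
The weight of $g(z_j)$ is the $j$th Lagrange polynomial multiplied by $\prod_i(1-z_iz_j)/(1-z_iz)$. By (\ref{lag}), the total weight is at most $C^J$.

These weights do not depend on the spike train, so the formula also applies to conditional means. Take $J$ to be a large constant multiple of $D$, and substitute the formula for each auxiliary synapse. This adds an error of at most $e^{-D}$. We are left with $L=2DJ\le Cn^2$ allowed classes, a total weight of at most $e^{Cn}$, and an error of at most $2e^{-D}\le e^{-C_0n}$.
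\end{proof}

\end{document}
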